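# The learning rate as an error bar: concentration of implicit SGD at every step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a likelihood loss, the limiting covariance of implicit stochastic gradient descent (ISGD) is half the learning rate times the identity, whatever the model. This limit describes small steps, at which ISGD behaves like explicit SGD. We ask how much of this model-free error bar survives at the large steps that ISGD is designed for. We split the estimation error into a memory of the initial point and a noise term, and bound the latter by the learning rate alone. For a scalar parameter, we find its exact worst-case tail over all log-concave likelihoods, which yields on-line confidence intervals with finite-sample coverage. For linear regression with symmetric log-concave errors, the noise term satisfies Talagrand's transport inequality with constant 4/3 times the learning rate, for every design, dimension and step size. The factor cannot be less than 1. A companion result covers unsmoothed quantile regression. No such universal error bar exists for explicit SGD, for the idealized proximal Robbins–Monro procedure, or for ISGD in two-parameter Poisson regression.

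## 1 Introduction

Suppose that a parameter $\theta_\star\in\mathbb R^p$ is to be estimated from independent observations $Z_1,Z_2,\dots$ through convex losses $\ell_k(\theta)=\ell_k(Z_k,\theta)$. Implicit SGD, also called the proximal Robbins–Monro procedure, computes

$$
\theta_k=\operatorname{prox}_{\gamma_k\ell_k}(\theta_{k-1})=\arg\min_\theta\Big\{\ell_k(\theta)+\frac{\|\theta-\theta_{k-1}\|^2}{2\gamma_k}\Big\}. \tag{1}
$$

It is preferred to explicit SGD because it tolerates large learning rates $\gamma_k$ (Toulis & Airoldi, 2017; Asi & Duchi, 2019).

Lee, Lee & Won (2022) develop statistical inference for (1) with smooth losses and $\gamma_n=\gamma_1n^{-\gamma}$. Their Theorem 4.3 gives a normal limit whose covariance solves a Lyapunov equation. For a correctly specified likelihood, the Hessian equals the Fisher information, and for $\gamma\in(1/2,1)$ the limit becomes

$$
\theta_n-\theta_\star\approx\mathcal N\big(0,\tfrac12\gamma_n I\big). \tag{2}
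$$

The model has disappeared from (2). Chee, Kim & Toulis (2023) likewise build asymptotic confidence intervals for SGD from the learning rate alone.

However, Lee et al. reach (2) by showing that the difference between implicit and explicit steps is asymptotically negligible. The guarantee thus concerns the regime in which the implicit update brings no advantage. Their simulations go beyond that regime. In their Table 2, the coverage of a nominal 95% interval climbs from 95.92% to 99.97% as $p$ grows from 5 to 200. The approximation is visibly wrong there, but on the safe side. This suggests a question: *is the noise of ISGD bounded by a universal multiple of the learning rate, at every step size?*

Existing finite-sample results do not settle this. The mean-square bounds of Patrascu & Necoara (2018), Lee et al. (2022) and Richtárik et al. (2024) allow large steps, but depend on the ratio of gradient noise to strong convexity. Merad & Gaïffas (2023) prove sub-Gaussian concentration for explicit SGD, with a similar dependence and a restriction on the step size. Wei et al. (2026) treat explicit on-line quantile regression under moment and nondegeneracy conditions on the covariates.

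Transport inequalities that are uniform in time have been obtained from strict contraction (Djellout et al., 2004; Fathi & Frikha, 2013; Guillin et al., 2026). A regression step does not contract in $p-1$ directions, so these arguments give no design-free constant. The closest design-free result we know is the energy inequality of Hassibi et al. (1996) for least squares, where (1) is linear.

**Contributions.**

(i) For a scalar parameter, we determine the exact worst-case tail of the noise of ISGD over all log-concave likelihoods. Arbitrary step sizes cost a factor of two in the variance in (2), and no more.

(ii) We turn this into an on-line confidence interval that is valid at every sample size and from every initial point.

(iii) For regression with any symmetric log-concave errors, we prove a transport inequality whose constant depends only on the learning rate.

(iv) We prove a similar inequality for quantile regression, without smoothing the loss and without a correct model.

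(v) We show that the error bar can fail for $p=2$ when the symmetric regression structure is dropped.

Table 1 places these results among the earlier ones.

**Table 1.** Bounds on the fluctuations of the last iterate.

| | Finite sample | Any step size | Gaussian tails | Constant free of design and curvature |
|---|---|---|---|---|
| Lee et al. (2022), Thm. 4.3; Chee et al. (2023) | ✗ | ✗ | in the limit | ✓ |
| Richtárik et al. (2024) | ✓ | ✓ | ✗ | ✗ |
| Merad & Gaïffas (2023) | ✓ | ✗ | ✓ | ✗ |
| This work | ✓ | ✓ | ✓ | ✓ |

## 2 Preliminary

The losses are jointly measurable, and are proper, closed and convex in $\theta$. They may take the value $+\infty$. The initial point is deterministic, and the step sizes are arbitrary deterministic positive numbers. For $m<n$, let

$$
\Phi_{m,n}=\operatorname{prox}_{\gamma_n\ell_n}\circ\dots\circ\operatorname{prox}_{\gamma_{m+1}\ell_{m+1}},
\qquad \bar\gamma=\max_{m<k\le n}\gamma_k .
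$$

The error splits into *noise* and *memory*:

$$
\theta_n-\theta_\star=\underbrace{\Phi_{m,n}(\theta_\star)-\theta_\star}_{N_{m,n}}+\underbrace{\Phi_{m,n}(\theta_m)-\Phi_{m,n}(\theta_\star)}_{M_{m,n}} . \tag{3}
$$

Proximity operators are nonexpansive, so $\|M_{m,n}\|$ never increases with $n$. Its rate of decay must depend on the model, since an error in a direction that the data never probe is never corrected. A universal bound can therefore only concern $N_{m,n}$.

We work in three settings.

**Assumption A (scalar parameter).** $p=1$, $\ell_k(\theta_\star)<\infty$ a.s., and $\mathbf E\exp\{\ell_k(\theta_\star)-\ell_k(\theta)\}\le1$ for all $\theta$ and $k$.

**Assumption B (symmetric log-concave errors).** $y_k=x_k^T\theta_\star+\varepsilon_k$ and $\ell_k(\theta)=\rho_k(y_k-x_k^T\theta)$. The $\varepsilon_k$ are independent with densities $e^{-\rho_k}$, where $\rho_k$ is even, closed and convex.

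**Assumption C (Lipschitz regression losses).** $\ell_k(\theta)=\rho_k(y_k-x_k^T\theta)$, where $\rho_k:\mathbb R\to\mathbb R$ is convex with slopes in an interval of length $\omega$. The $y_k$ are independent, with distribution functions $F_k$ and densities $f_k$ such that $F_k(1-F_k)\le\tau f_k$ a.e.

In B and C, the covariates $x_k\in\mathbb R^p$ are arbitrary fixed vectors. Random designs are covered by conditioning.

**Remark 2.1.** The inequality in A holds for every correctly specified negative log-likelihood, because a likelihood ratio has mean at most one. It is the central condition of van Erven et al. (2015). Assumption B includes Gaussian, Laplace, logistic, Huber and uniform errors. Assumption C includes the check loss at any quantile level, with $\omega=1$. Every log-concave density satisfies the last condition of C with $\tau=1/(2f(\text{median}))$, since $f\circ F^{-1}$ is concave (Bobkov, 1996).

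**Definition 2.1.** A law $\mu$ on $\mathbb R^p$ with finite second moment satisfies $T_2(v)$ if
$$W_2^2(\nu,\mu)\le2v\,\mathrm{KL}(\nu\|\mu)\quad\text{for every law }\nu,$$
where $W_2$ is the quadratic Wasserstein distance and KL is the relative entropy.

A point mass satisfies $T_2(v)$ for every $v>0$, and $\mathcal N(0,vI)$ satisfies $T_2(v)$ (Talagrand, 1996). If the law of $U$ satisfies $T_2(v)$ and $g$ is 1-Lipschitz, then $\mathbf Ee^{\lambda(g(U)-\mathbf Eg(U))}\le e^{v\lambda^2/2}$ for all real $\lambda$ (Bobkov & Götze, 1999). Hence, for $t>0$,

$$
\operatorname{Var}g(U)\le v,\qquad P\big(g(U)-\mathbf Eg(U)\ge t\big)\le e^{-t^2/(2v)}. \tag{4}
$$

**Notation.** We write $t_+=\max(t,0)$. For a differentiable convex function $V$ on $\mathbb R$, we write $D_V(a,b)=V(a)-V(b)-V'(b)(a-b)$.

## 3 Transport through one implicit step

The regression results of Section 5 come from a single-step principle. Consider the loss $\rho_k(y_k-x_k^T\theta)$. If $x_k=0$, the step does nothing. Otherwise, fix a reference point $\theta^\circ$ and set

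$$
\hat x=\frac{x_k}{\|x_k\|},\qquad \epsilon=\frac{y_k-x_k^T\theta^\circ}{\|x_k\|},\qquad \rho(t)=\rho_k(\|x_k\|t),\qquad \psi=\mathrm{id}-\operatorname{prox}_{\gamma_k\rho}.
$$

Step (1) moves only along $\hat x$. It sends $U=\theta-\theta^\circ$ to

$$
T(U,\epsilon)=U+\psi(\epsilon-\hat x^TU)\,\hat x, \tag{5}
$$

and $\psi$ is nondecreasing and 1-Lipschitz.

**Proposition 3.1 (Preservation of $T_2$).** *Let $\hat x$ be a unit vector and $\psi$ be nondecreasing and 1-Lipschitz. Let $\epsilon$ have a density $f$ that is positive a.e. on an open interval $J$ and zero elsewhere, with $\mathbf E\psi(\epsilon)^2<\infty$. Let $U$ be independent of $\epsilon$, with a law satisfying $T_2(v)$. If*

$$
\operatorname{Cov}\big(\psi(\epsilon-\hat x^TU),\,1\{\epsilon>s\}\big)\le v f(s)\quad\text{for a.e. }s\in J, \tag{6}
$$

*then the law of $T(U,\epsilon)$ satisfies $T_2(v)$.*

The constant does not grow, although the step injects noise and need not contract. The reason is that $\epsilon$ and $\hat x^TU$ enter $\psi$ only through their difference. Wherever the step is sensitive to the new observation, it also damps the old error. The proof rests on the following inequality on the line.

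**Lemma 3.1.** *Let $\epsilon\sim P$ have a density $f$ as above. Let $V$ be convex and $C^1$, with $V'(\epsilon)$ integrable and $\operatorname{Cov}(V'(\epsilon),1\{\epsilon>s\})\le vf(s)$ for a.e. $s\in J$. Then, for every law $Q$, the quantile coupling of $\tilde\epsilon\sim Q$ and $\epsilon\sim P$ satisfies*
$$\mathbf ED_V(\tilde\epsilon,\epsilon)\le v\,\mathrm{KL}(Q\|P).$$

For $V=-\log f$ and $v=1$, this is an inequality of Bobkov & Ledoux (2000); see Cordero-Erausquin (2017, Proposition 1). Our proof reduces the general case to the same computation. The covariance hypothesis is of the kind used in variational bounds for spectral gaps (Chen & Wang, 1997). The passage from the lemma to the proposition uses the coupling method of Marton (1996) and Talagrand (1996).

Under Assumption B, the covariance in (6) cannot be bounded suitably for each fixed value of $U$. It can be bounded after averaging over $U$, using the variance bound that $T_2(v)$ itself supplies.

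**Lemma 3.2.** *Let $\epsilon$ have density $f\propto e^{-\rho}$, with $\rho$ even, closed and convex, and let $\psi=\mathrm{id}-\operatorname{prox}_{\kappa\rho}$ for some $\kappa>0$. Let $u$ be symmetric, square integrable and independent of $\epsilon$. Then, for $s$ in the interior of the support of $f$,*
$$\operatorname{Cov}\big(\psi(\epsilon+u),1\{\epsilon>s\}\big)\le\big(\kappa+\tfrac14\mathbf Eu^2\big)f(s).$$

The constant $4/3$ below is the solution of $v=\bar\gamma+v/4$. All proofs are in the appendices.

## 4 Scalar parameters

### 4.1 Stability

**Theorem 4.1 (Exact worst-case tail).** *Under Assumption A, with $j=n-m$, every $t>0$ satisfies*

$$
P(N_{m,n}\ge t)\le\exp\Big(-\frac{j+1}{j}\cdot\frac{t^2}{2\bar\gamma}\Big), \tag{7}
$$

*and the same holds for $-N_{m,n}$. For every constant step size, every $j$ and every $t$, equality is attained by an i.i.d. location model with exponential errors.*

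The Gaussian approximation (2) suggests the exponent $t^2/\bar\gamma$. The exact worst case has this exponent after one step and decreases to half of it in the long run. Neither differentiability nor finite Fisher information is needed.

The proof uses the fact that an implicit step can cross a level $t$ only if its starting point lies beyond an explicit *ascent* step from $t$. This is a one-sided form of the duality of Siegmund (1976).

### 4.2 Inference

When $p=1$, the memory term can be observed by running two copies of ISGD on the same data. At time $m$, choose $a\le b$, for instance $\theta_m\mp1$. Run (1) from both points to obtain $a_n=\Phi_{m,n}(a)$ and $b_n=\Phi_{m,n}(b)$. For $\delta\in(0,1)$, put $c=\sqrt{2\bar\gamma\log(2/\delta)}$ and

$$
\underline\theta=\begin{cases}a_n-c,&a_n>a+c,\\-\infty,&\text{otherwise,}\end{cases}
\qquad
\overline\theta=\begin{cases}b_n+c,&b_n<b-c,\\+\infty,&\text{otherwise.}\end{cases}
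$$

**Corollary 4.1 (Finite-sample interval).** *Under Assumption A, $P(\underline\theta\le\theta_\star\le\overline\theta)\ge1-\delta$.*

It is not assumed that $[a,b]$ contains $\theta_\star$. When both endpoints are finite, the interval has length $2c+(b_n-a_n)$. If $\ell_k$ is $\mu_k$-strongly convex, then $b_n-a_n\le(b-a)\prod_{k=m+1}^n(1+\gamma_k\mu_k)^{-1}$. Once the copies have merged, the 95% interval is about twice as long as the asymptotic one from (2) at step size $\bar\gamma$. It requires no covariance estimate.

## 5 Regression in any dimension

### 5.1 Symmetric log-concave errors

#### 5.1.1 Stability

**Theorem 5.1 (Universal transport inequality).** *Under Assumption B, the law of $N_{m,n}$ is symmetric about $0$ and satisfies $T_2(4\bar\gamma/3)$. In particular, for every unit vector $\xi$ and $t>0$,*

$$
\mathbf E\,N_{m,n}N_{m,n}^T\preceq\tfrac43\bar\gamma I,\qquad P(\xi^TN_{m,n}\ge t)\le\exp\Big(-\frac{3t^2}{8\bar\gamma}\Big). \tag{8}
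$$

*For Laplace errors, $4/3$ can be replaced by $1$, and by no smaller number.*

The covariates may be arbitrarily large or collinear, and $p$ may exceed $n$. The tails in (8) are Gaussian even when those of the errors are only exponential. By (4), each of the bounds

$$
\|N_{m,n}\|\le\sqrt{\tfrac43\bar\gamma}\,\Big(\sqrt p+\sqrt{2\log\tfrac1\delta}\Big),\qquad
\|N_{m,n}\|_\infty\le\sqrt{\tfrac83\bar\gamma\log\tfrac{2p}\delta}
$$

holds with probability at least $1-\delta$.

**Remark 5.1.** With standard Gaussian errors, one explicit SGD step from $\theta_\star$ has covariance $\gamma_1^2x_1x_1^T$. This is not bounded by any universal multiple of $\gamma_1I$. The idealized procedure of Toulis et al. (2021) evaluates the sample gradient at the proximal point of the *expected* loss, so from $\theta_\star$ it takes the same explicit step. Lee et al. (2022) find that the feasible procedure matches the rates of the idealized one. Theorems 4.1 and 5.1 give the feasible procedure a guarantee that the idealized one lacks.

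#### 5.1.2 Inference

For a random design, the memory term can be controlled with no moment condition on the covariates.

**Corollary 5.1 (Arbitrary initial point).** *In Assumption B, let $\rho_k=\rho_1$ for all $k$. Let the $x_k$ be i.i.d., independent of the errors, and not concentrated on a proper linear subspace. Let $\xi$ be a unit vector.*

*(a) For every constant step size $\bar\gamma$, every $\theta_0$ and every $t>0$,*
$$\limsup_{n\to\infty}P\big(|\xi^T(\theta_n-\theta_\star)|\ge t\big)\le2e^{-3t^2/(8\bar\gamma)}.$$

*(b) Suppose $\rho_1$ is $\mu$-strongly convex and the steps are nonincreasing. Put*
$$\lambda_k=\lambda_{\min}\Big(\mathbf E\frac{\mu\gamma_k\,x_1x_1^T}{1+\mu\gamma_k\|x_1\|^2}\Big).$$
*For any $m<n$, with probability at least $1-2\delta$,*

$$
|\xi^T(\theta_n-\theta_\star)|\le\sqrt{\tfrac83\gamma_{m+1}\log\tfrac2\delta}+\frac{\|\theta_0-\theta_\star\|+\sqrt{4p\gamma_1/3}}{\sqrt\delta}\,\exp\Big(-\frac12\sum_{k=m+1}^n\lambda_k\Big).
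$$

Note that $\lambda_k\ge\lambda_1\gamma_k/\gamma_1>0$. For $\gamma_n=\gamma_1n^{-\gamma}$ with $0\le\gamma<1$, take $m=\lfloor n/2\rfloor$. The second term is then exponentially small in $n^{1-\gamma}$. The design, the dimension and the curvature affect only that term.

### 5.2 Quantile regression

Lee et al. (2022) use quantile estimation as a motivating example, and smooth the loss in their experiments. The next result needs no smoothing.

**Theorem 5.2.** *Under Assumption C, for every $\theta\in\mathbb R^p$, the law of $\Phi_{m,n}(\theta)$ satisfies $T_2(\omega\tau\bar\gamma)$. This fails in general if $\omega\tau\bar\gamma$ is multiplied by a constant less than $1$.*

Taking $m=0$ shows that the iterate $\theta_n$ itself obeys (4), from any initial point. The condition on $F_k$ is invariant under shifts, so the conditional quantiles need not be linear in $x_k$.

The concentration is about the mean of the iterate, and we do not bound its bias in general. For median regression with symmetric errors, (5) is odd in $(U,\epsilon)$, so $N_{m,n}$ has mean zero.

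### 5.3 Where the error bar fails

One might hope for a single theorem covering all log-concave likelihoods in all dimensions. There is none.

**Proposition 5.1.** *Fix any constant step size $\bar\gamma>0$, and let $p=2$ and $\theta_0=\theta_\star=0$. In each of the following correctly specified models, there are uniformly bounded designs and sample sizes $n$, indexed by $\eta\in(0,1]$, such that $\|\theta_n\|\to\infty$ in probability as $\eta\to0$:*

*(a) Poisson regression with an i.i.d. design;*

*(b) linear regression with error density proportional to $e^{-t}$ on $[0,1]$.*

In both examples, the linear predictor acquires a small bias, which a weakly excited coordinate magnifies.

## 6 Conclusion

For scalar log-concave likelihoods, and for regression with symmetric log-concave errors, the learning rate bounds the noise of ISGD far outside the range of the central limit theorem. Relative to (2), the worst-case loss in the sub-Gaussian variance is exactly a factor of $2$ in the first setting. In the second it lies between $2$ and $8/3$. The stability of ISGD under large steps therefore extends to its error bars.

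We have not determined whether $4/3$ can be lowered to $1$ throughout Theorem 5.1. Vector-valued responses would require a multivariate version of Lemmas 3.1 and 3.2. Our results concern the last iterate, and do not give the shorter intervals available asymptotically from Polyak–Ruppert averaging.

## A Proofs of main results

### A.1 Proof of Proposition 3.1

Let $\Psi$ be an antiderivative of $\psi$. We first show that, for all $u,\tilde u\in\mathbb R^p$ and $t,\tilde t\in\mathbb R$,

$$
\|T(\tilde u,\tilde t)-T(u,t)\|^2\le\|\tilde u-u\|^2+2D_\Psi(\tilde t-\hat x^Tu,\;t-\hat x^Tu). \tag{A.1}
$$

Put $a=\tilde t-\hat x^Tu$, $b=t-\hat x^Tu$, $c=\tilde t-\hat x^T\tilde u$ and $z=\psi(c)-\psi(b)$. The left side of (A.1) equals $\|\tilde u-u\|^2+2(a-c)z+z^2$. On the other hand,

$$
D_\Psi(a,b)=D_\Psi(a,c)+D_\Psi(c,b)+(a-c)z .
$$

Here $D_\Psi(a,c)\ge0$. Since $0\le\psi'\le1$ a.e.,

$$
D_\Psi(c,b)=\int_b^c\{\psi(r)-\psi(b)\}\,dr\ge\int_b^c\{\psi(r)-\psi(b)\}\psi'(r)\,dr=\frac{z^2}2 .
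$$

This proves (A.1).

Let $\mu$, $P$ and $\mu^+$ be the laws of $U$, $\epsilon$ and $T(U,\epsilon)$. The law $\mu^+$ has a finite second moment because $\psi$ is Lipschitz. Take $\nu=g\mu^+$ with finite relative entropy, and define $\pi=(g\circ T)\,(\mu\otimes P)$. The image of $\pi$ under $T$ is $\nu$. Let $Q$ be the second marginal of $\pi$, and $\pi_t$ the conditional law of the first coordinate given that the second equals $t$. By the chain rule,

$$
\mathrm{KL}(\nu\|\mu^+)=\mathrm{KL}(\pi\|\mu\otimes P)=\mathrm{KL}(Q\|P)+\int\mathrm{KL}(\pi_t\|\mu)\,Q(dt). \tag{A.2}
$$

Draw $(\tilde\epsilon,\epsilon)$ from the quantile coupling of $Q$ and $P$. Given this pair, draw $(\tilde U,U)$ from an optimal coupling of $\pi_{\tilde\epsilon}$ and $\mu$, chosen measurably (Villani, 2009, Corollary 5.22). Then $(\tilde U,\tilde\epsilon)\sim\pi$, while $U\sim\mu$ is independent of $(\tilde\epsilon,\epsilon)$.

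Define the convex $C^1$ function $V(t)=\mathbf E\Psi(t-\hat x^TU)$. By (A.1), this independence and $T_2(v)$ for $\mu$,

$$
W_2^2(\nu,\mu^+)\le2v\int\mathrm{KL}(\pi_t\|\mu)\,Q(dt)+2\,\mathbf ED_V(\tilde\epsilon,\epsilon).
$$

Since $V'(t)=\mathbf E\psi(t-\hat x^TU)$, condition (6) is the hypothesis of Lemma 3.1. The last term is therefore at most $2v\,\mathrm{KL}(Q\|P)$, and (A.2) completes the proof. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.1

Take $m=0$ and $\theta_\star=0$. Write $U_k=N_{0,k}$, with $U_0=0$, and let $v_k=\bar\gamma k/(k+1)$. We prove by induction that, for $k\le n$,

$$
P(U_k\ge s)\le\exp(v_k\lambda^2/2-\lambda s)\qquad\text{for all }s\in\mathbb R,\ \lambda\ge0. \tag{A.3}
$$

This is clear for $k=0$. Assume it for $k-1$, fix $t>0$, and let

$$g=\frac{\ell_k(t)-\ell_k(0)}{t}\in(-\infty,\infty].$$

Then $g$ is independent of $U_{k-1}$, and $\mathbf Ee^{-tg}\le1$ by Assumption A.

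The number $(U_{k-1}-U_k)/\gamma_k$ is a subgradient of $\ell_k$ at $U_k$. If $U_k\ge t$, convexity makes this subgradient at least $g$. Hence
$$\{U_k\ge t\}\subset\{U_{k-1}\ge t+\gamma_kg\}.$$
Condition on $g$ and apply (A.3) with $\lambda=t/\bar\gamma$:

$$
P(U_k\ge t)\le\exp\Big(\frac{v_{k-1}t^2}{2\bar\gamma^2}-\frac{t^2}{\bar\gamma}\Big)\,\mathbf E\big[(e^{-tg})^{\gamma_k/\bar\gamma}\big]\le\exp\Big(-\frac{t^2}{2v_k}\Big).
$$

The second inequality uses Jensen's inequality and $\gamma_k\le\bar\gamma$. Since $-t^2/(2v_k)\le v_k\lambda^2/2-\lambda t$ for every $\lambda$, this gives (A.3) for $s>0$. For $s\le0$ it is trivial. This proves (7), and reflecting the parameter gives the lower tail.

For equality, let the step size be constant and let the $Z_k$ be exponential with rate $r=t/(j\bar\gamma)$. Up to a constant, the loss of the location family is $r(Z_k-\theta)$ for $\theta\le Z_k$, and $+\infty$ otherwise. Thus $U_k=\min(Z_k,\,U_{k-1}+\bar\gamma r)$. So $U_j\ge t$ if and only if $Z_k\ge k\bar\gamma r$ for all $k\le j$. This event has probability $\exp\{-\bar\gamma r^2j(j+1)/2\}$, which is the right side of (7).

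For the corollary, note that $\Phi_{m,n}$ is nondecreasing and 1-Lipschitz, so $\theta\mapsto\Phi_{m,n}(\theta)-\theta$ is nonincreasing. By (7), $|N_{m,n}|\le c$ with probability at least $1-\delta$. On this event, $a_n-a>c$ forces $a<\theta_\star$. Then $a_n\le\Phi_{m,n}(\theta_\star)\le\theta_\star+c$, that is, $\underline\theta\le\theta_\star$. The upper endpoint is treated in the same way. ∎

### A.3 Proof of Theorem 5.1

Use (5) with $\theta^\circ=\theta_\star$, and put $v=4\bar\gamma/3$. The starting value $U=0$ is symmetric and satisfies $T_2(v)$. Suppose that $U=N_{m,k-1}$ has both properties and that $x_k\neq0$.

The function $\psi$ is odd, so $T(U,\epsilon)$ is symmetric. The density of $\epsilon$ is proportional to $e^{-\rho}$ and has moments of all orders. By (4), $u=-\hat x^TU$ satisfies $\mathbf Eu^2\le v$. Lemma 3.2 therefore bounds the covariance in (6) by

$$(\gamma_k+v/4)f(s)\le vf(s).$$

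Proposition 3.1 completes the induction, and (8) follows from (4).

For Laplace errors, $\rho(t)=r|t|$ up to a constant, for some $r>0$, and $|\psi|\le\gamma_kr$. The variable $\psi(\epsilon+u)$ is centered by symmetry. Hence the covariance in (6) is at most $\gamma_kr\,P(\epsilon>|s|)=\gamma_kf(s)$, and the induction works with $v=\bar\gamma$.

Conversely, take $p=1$, $x_k=1$, $r=1$ and a constant step size. Then $N_{0,k}$ is the median of $\varepsilon_k$ and $N_{0,k-1}\pm\bar\gamma$. It follows that

$$
P(N_{0,n}\ge n\bar\gamma)=\prod_{k\le n}P(\varepsilon_k\ge k\bar\gamma)=2^{-n}e^{-\bar\gamma n(n+1)/2}.
$$

If $T_2(v)$ holds for all $n$, this is at most $e^{-n^2\bar\gamma^2/(2v)}$. Letting $n\to\infty$ gives $v\ge\bar\gamma$. ∎

### A.4 Proof of Corollary 5.1

By conditioning on the design, (8) also holds unconditionally.

(a) For $u,u'\in\mathbb R^p$, let
$$\Delta(u,u')=\|u-u'\|^2-\mathbf E\|T(u,\epsilon)-T(u',\epsilon)\|^2,$$
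where the expectation covers both the covariate and the error, and $T$ is the identity when the covariate is zero. This function is continuous by dominated convergence. Put $h=\hat x^T(u-u')$ and $z=\psi(\epsilon-\hat x^Tu)-\psi(\epsilon-\hat x^Tu')$. Then $z^2\le-hz$, so $\Delta=\mathbf E(-2hz-z^2)\ge\mathbf Ez^2$.

We claim that $\Delta(u,u')>0$ when $u\ne u'$. Otherwise, there is a covariate value for which $h\ne0$ and $z=0$ for a.e. $\epsilon\in J$. Being monotone, $\psi$ is then constant on an interval of length $|J|+|h|$, and on all of $\mathbb R$ if $J=\mathbb R$. On that interval, $\operatorname{prox}_{\bar\gamma\rho}=\mathrm{id}-\psi$ is a translation with values in the closure of $J$. This is impossible if $J$ is bounded. If $J=\mathbb R$, it makes $\rho$ affine, which is impossible as well.

Telescoping gives
$$\sum_k\mathbf E\,\Delta(\theta_k-\theta_\star,N_{0,k})\le\|\theta_0-\theta_\star\|^2.$$
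The sequence $N_{0,k}$ is tight by (8). For any $K,\eta>0$, the function $\Delta$ is bounded away from zero on the compact set
$$\{\|u'\|\le K,\ \eta\le\|u-u'\|\le\|\theta_0-\theta_\star\|\}.$$
Hence $M_{0,n}\to0$ in probability, and the claim follows from (3) and (8).

(b) The component of (5) along $\hat x$ is $\epsilon-\operatorname{prox}_{\gamma_k\rho}(\epsilon-\hat x^TU)$. This proximity operator has Lipschitz constant at most $(1+\mu\gamma_k\|x_k\|^2)^{-1}$. With $M_{m,m}=\theta_m-\theta_\star$, we obtain

$$
\|M_{m,k}\|^2\le\|M_{m,k-1}\|^2-\frac{\mu\gamma_k\,(x_k^TM_{m,k-1})^2}{1+\mu\gamma_k\|x_k\|^2}.
$$

Thus $\mathbf E\|M_{m,k}\|^2\le(1-\lambda_k)\mathbf E\|M_{m,k-1}\|^2$. Applying (3) and (8) to the first $m$ steps gives
$$(\mathbf E\|\theta_m-\theta_\star\|^2)^{1/2}\le\|\theta_0-\theta_\star\|+\sqrt{4p\gamma_1/3}.$$
Now apply Markov's inequality to $\|M_{m,n}\|^2$ and (8) to $\pm\xi^TN_{m,n}$. ∎

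### A.5 Proof of Theorem 5.2

Use (5) with $\theta^\circ=0$. The values of $\psi$ are $\gamma_k$ times subgradients of $\rho$, so they lie in an interval of length $\gamma_k\omega\|x_k\|$. For a random variable $X$ and an event $B$,
$$\operatorname{Cov}(X,1_B)=P(B)P(B^c)\big(\mathbf E[X\mid B]-\mathbf E[X\mid B^c]\big).$$
With $y=\|x_k\|s$, the covariance in (6) is therefore at most

$$
\gamma_k\omega\|x_k\|\,F_k(y)\{1-F_k(y)\}\le\gamma_k\omega\tau\,\|x_k\|f_k(y)=\gamma_k\omega\tau f(s).
$$

The first assertion follows from Proposition 3.1 by induction, starting from a point mass.

For sharpness, take $p=1$, $x_k=1$, $\theta_0=0$, a constant step size, standard logistic $y_k$ and the check loss at level $\alpha$. Then $\omega=\tau=1$, and $\theta_k$ is the median of $\theta_{k-1}-(1-\alpha)\bar\gamma$, $y_k$ and $\theta_{k-1}+\alpha\bar\gamma$. Hence

$$
P(\theta_n\ge n\alpha\bar\gamma)=\prod_{k\le n}(1+e^{k\alpha\bar\gamma})^{-1}\ge2^{-n}e^{-\alpha\bar\gamma n(n+1)/2}.
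$$

Moreover, $\mathbf E\theta_n\le\mathbf E\max(0,y_1,\dots,y_n)=O(\log n)$. By (4), $T_2(v)$ for all $n$ forces $v\ge\alpha\bar\gamma$, and $\alpha$ can be arbitrarily close to $1$. ∎

### A.6 Proof of Proposition 5.1

(a) Let $x_k=(s_k,\eta)^T$, where the $s_k$ are i.i.d. uniform signs. The $y_k$ are independent Poisson variables with mean $1$, and $\ell_k(\theta)=e^{x_k^T\theta}-y_kx_k^T\theta$. Put

$$r_k=x_k^T\theta_k,\qquad g_k=y_k-e^{r_k},\qquad \kappa=\bar\gamma(1+\eta^2),\qquad w_k=\eta\,\theta_{k,2}.$$

Then $\theta_k=\theta_{k-1}+\bar\gamma g_kx_k$ and $r_k=x_k^T\theta_{k-1}+\kappa g_k$. These variables are square integrable, because $\|\theta_k\|\le\|\theta_{k-1}\|+\bar\gamma|y_k-1|\|x_k\|$.

*Drift.* Let $\mathcal F_k$ be generated by the first $k$ observations. Set $\chi(r)=e^r-1-r$ and $\chi_k=\mathbf E[\chi(r_k)\mid\mathcal F_{k-1}]$. Since $\mathbf E[x_k^T\theta_{k-1}\mid\mathcal F_{k-1}]=w_{k-1}$,

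$$
\mathbf E[g_k\mid\mathcal F_{k-1}]=-\frac{w_{k-1}+\chi_k}{1+\kappa}. \tag{A.4}
$$

Given $x_k^T\theta_{k-1}$, let $r^{(0)}$ and $r^{(1)}$ be the values of $r_k$ when $y_k=0$ and $y_k=1$. They satisfy
$$r^{(1)}-r^{(0)}+\kappa\big(e^{r^{(1)}}-e^{r^{(0)}}\big)=\kappa.$$
So one of them has absolute value at least $r_*=\bar\gamma/(2+2e\bar\gamma)$. Each of these two responses has probability $1/e$. Hence $\chi_k\ge c_*:=\chi(-r_*)/e>0$, uniformly in $\eta$.

*Fluctuation.* We have $\|\theta_k\|^2=\|\theta_{k-1}\|^2+2\bar\gamma g_kr_k-\bar\gamma\kappa g_k^2$. Since $(e^r-1)r\ge0$,

$$
g_kr_k\le(y_k-1)r_k\le(y_k-1)x_k^T\theta_{k-1}+\kappa\{(y_k-1)^2+g_k^2/4\}.
$$

Therefore $\mathbf E\|\theta_k\|^2\le\mathbf E\|\theta_{k-1}\|^2+\bar\gamma\kappa(2-\mathbf Eg_k^2/2)$. Summing gives $\sum_{k\le n}\mathbf Eg_k^2\le4n$.

*Conclusion.* Let $a=\bar\gamma\eta^2/(1+\kappa)\in(0,1)$ and $\zeta_k=g_k-\mathbf E[g_k\mid\mathcal F_{k-1}]$. By (A.4),
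$$w_k=(1-a)w_{k-1}-a\chi_k+\bar\gamma\eta^2\zeta_k.$$
For $n=\lceil1/a\rceil$, this gives $w_n\le-c_*/2+S$, where $S$ is a sum of martingale differences with
$$\mathbf ES^2\le4n\bar\gamma^2\eta^4\le8\bar\gamma(1+2\bar\gamma)\eta^2.$$
Thus $\theta_{n,2}=w_n/\eta\to-\infty$ in probability.

(b) Let $b=\sqrt{2/\bar\gamma}$, $x_k=b\,((-1)^k,\eta)^T$, $w_k=b\eta\,\theta_{k,2}$ and $\varepsilon_0=0$. Up to a constant, $\rho_k(t)=t$ on $[0,1]$ and $+\infty$ elsewhere. A step therefore sets the residual to zero whenever $\varepsilon_k-x_k^T\theta_{k-1}\le\bar\gamma\|x_k\|^2$. Here $\bar\gamma\|x_k\|^2\ge2$.

We show by induction that $x_k^T\theta_k=\varepsilon_k$ and $w_k\in[0,1]$. Both hold for $k=0$. If they hold for $k-1$, the residual before step $k$ is $\varepsilon_k+\varepsilon_{k-1}-2w_{k-1}\le2$. It is set to zero, and so

$$
w_k=(1-a)w_{k-1}+a\,\frac{\varepsilon_k+\varepsilon_{k-1}}2,\qquad a=\frac{2\eta^2}{1+\eta^2}\le1 .
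$$

This completes the induction. For $n=\lceil1/a\rceil$, we have $\mathbf Ew_n\to(1-e^{-1})\mathbf E\varepsilon_1>0$ and $\operatorname{Var}w_n=O(a)$ as $\eta\to0$. Hence $\theta_{n,2}=w_n/(b\eta)\to\infty$ in probability. ∎

## B Proofs of technical lemmas

**Proof of Lemma 3.1.** We may assume that $\mathrm{KL}(Q\|P)<\infty$. Subtracting a linear function from $V$, we may also assume that $\mathbf EV'(\epsilon)=0$. Let $F$ and $G$ be the distribution functions of $P$ and $Q$. On $(0,1)$, define

$$
h=\frac{dQ}{dP}\circ F^{-1},\qquad\Gamma(q)=\int_0^qh(r)\,dr,\qquad A(q)=\int_q^1V'(F^{-1}(r))\,dr .
$$

Then $G=\Gamma\circ F$ and $\mathrm{KL}(Q\|P)=\int_0^1h\log h$. The function $A$ is concave, is $C^1$ on $(0,1)$, and vanishes at both endpoints. The hypothesis says that $A(F(s))\le vf(s)$ a.e. on $J$. If $A\equiv0$, then $V$ is constant on $J$ and the claim is trivial. So assume that $A>0$ on $(0,1)$.

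For $r\in(0,1)$, the quantity $D_V(G^{-1}(r),F^{-1}(r))$ is the integral of $|A'(F(s))-A'(r)|$ over $s$ between $F^{-1}(r)$ and $G^{-1}(r)$. Up to a null set, $s$ lies between these points exactly when $r$ lies between $F(s)$ and $G(s)$. Tonelli's theorem gives

$$
\mathbf ED_V(\tilde\epsilon,\epsilon)=\int_J\Big[A(F(s))+A'(F(s))\{G(s)-F(s)\}-A(G(s))\Big]ds .
$$

The integrand is nonnegative by concavity. Multiply it by $vf(s)/A(F(s))\ge1$ and substitute $q=F(s)$. With $R=(A\circ\Gamma)/A$, we obtain

$$
\mathbf ED_V(\tilde\epsilon,\epsilon)\le v\int_0^1\Big[1-R(q)+(\log A)'(q)\{\Gamma(q)-q\}\Big]dq. \tag{B.1}
$$

We integrate the last term by parts on $[\eta,1-\eta]$ and let $\eta\to0$. By concavity,
$$|\log A(q)|\le B(q):=C-\log\{q(1-q)\}$$
for some $C>0$. The inequality $hB/2\le h\log h-h+e^{B/2}$ shows that $hB$ is integrable. Since $B$ decreases on $(0,1/2]$,
$$|\log A(\eta)|\,|\Gamma(\eta)-\eta|\le\int_0^\eta(h+1)B\to0,$$
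and similarly at $1-\eta$. The boundary terms thus vanish, and the integral of the last term converges to

$$
\int_0^1\log A-\int_0^1h\log A=\int_0^1h\log R .
$$

Here we used that $\Gamma$ pushes $h(q)\,dq$ forward to the uniform law.

The integral in (B.1) therefore equals $1-\int R+\int h\log R$. It is nonnegative, so $\int R<\infty$. Finally, $h\log R\le h\log h-h+R$ and $\int h=1$, so it is at most $\int h\log h$. ∎

**Proof of Lemma 3.2.** Let $J=(-c,c)$, with $c\le\infty$, be the interior of the support, and let $\rho'$ denote the left derivative on $J$. Since $\psi$ is odd and $(\epsilon,u)$ is symmetric, $\psi(\epsilon+u)$ is centered. The covariance thus equals $\mathbf E[\psi(\epsilon+u)1\{\epsilon>s\}]$, which is even in $s$. So let $s\in[0,c)$.

For $y>0$, define
$$w_y=\sup\{t\in J:\kappa\rho'(t)\le y\}\ge0.$$
Suppose that $\psi(w)>y$. The number $\psi(w)/\kappa$ is a subgradient of $\rho$ at $w-\psi(w)$, and it exceeds $y/\kappa$. Monotonicity of the subdifferential gives $w-\psi(w)\ge w_y$, and hence $w>w_y+y$.

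Now fix the value of $u$. On $[s,c)$, we have $f\le f(s)$, and $\rho'\ge0$ a.e. Therefore

$$
\begin{aligned}
\mathbf E\big[\psi(\epsilon+u)1\{\epsilon>s\}\mid u\big]
&\le\int_0^\infty P\big(\epsilon>s,\ \epsilon>w_y-(u-y)\mid u\big)\,dy\\
&\le\int_0^\infty\Big[P\big(\epsilon>s,\ \kappa\rho'(\epsilon)>y\big)+f(s)(u-y)_+\Big]dy\\
&=\kappa\int_s^c\rho'(t)f(t)\,dt+\tfrac12f(s)\,u_+^2 .
\end{aligned}
$$

Since $\rho'f=-f'$ a.e. on $J$, the remaining integral is at most $f(s)$. By symmetry, $\mathbf Eu_+^2=\mathbf Eu^2/2$. Taking the expectation over $u$ proves the lemma. ∎
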